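# PERSISTENT ATTAINMENT OF MINIMA OF QUADRATIC FUNCTIONALS ON CONVEX CONES

Claude

*Autonomous unpublished manuscript*

We consider a quadratic functional that is bounded below on each ray of a convex cone in a real Hilbert space, and whose quadratic part is a Legendre form (as it always is in finite dimensions). We give a necessary and sufficient condition for its minimum on the cone to be attained and to remain attained when coercive penalties on linear residuals are added. For spectrahedral cones the condition becomes a first-order test, and it is necessary even for quadratic penalties. The results correct a theorem of Gowda and remove its copositive plus hypothesis. Conic programs and self-adjoint complementarity problems are treated as applications.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $T$ is a bounded linear operator on $H$, $q\in H$, and $K\subseteq H$ is a convex cone containing $0$. Put
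$$S=\tfrac12(T+T^*),\quad Q(x)=\langle Sx,x\rangle,\quad f(x)=Q(x)+\langle q,x\rangle,\quad M=\operatorname{Ker}S\cap\{q\}^\perp .$$
We always assume that $Q$ is a *Legendre form*: it is weakly sequentially lower semicontinuous, and $x_n\rightharpoonup x$ together with $Q(x_n)\to Q(x)$ implies $x_n\to x$. This is no restriction when $H$ is finite dimensional.

By the Frank–Wolfe theorem [6], a quadratic function that is bounded below on a non-empty polyhedron has a minimiser there. For a closed convex cone in finite dimensions, Gowda [7, Theorem 1] stated the same conclusion for $f$ under two hypotheses:

(i) $Sx=0$ whenever $x\in K$ and $Q(x)=0$;

(ii) $(S+q\otimes q)(K)$ is closed, where $(q\otimes q)x=\langle q,x\rangle q$.

Hypothesis (i) excludes even $x_1x_2$ on the quadrant. Hypothesis (ii) needs a correction. It is used in [7] to make $K+M$ closed, through the identity $\operatorname{Ker}(S+q\otimes q)=M$. That identity fails precisely when some $x$ satisfies $Sx=-q$ and $\langle q,x\rangle=1$, and Example 1 shows that the conclusion can then fail too. By *Gowda's theorem* we mean what the proof in [7] establishes, namely the statement with "$K+M$ is closed" in place of (ii).

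Martínez-Legaz, Noll and Sosa [12] showed that, in finite dimensions, only polyhedral cones have the Frank–Wolfe property for all quadratic functions (compare [8]). A theorem for other cones must therefore relate $f$ to $K$. Bertsekas and Tseng [1] use retractivity, the possibility of stepping back from an escaping sequence along its limiting direction. Kummer [9] treats the sum of a compact set and a polyhedral cone. Legendre forms in Hilbert spaces are treated in [2, Theorem 3.128] and [3]. See [10, 11] for a different line of extensions, to polyhedra cut by one convex polynomial inequality.

Assuming only that $f$ is bounded below on each ray of $K$, we replace (i) and (ii) by one condition on the directions of $K$ along which $f$ vanishes. Theorem 1 shows that it holds exactly when the minimum is attained and stays attained under coercive penalisation. The condition is not necessary for the attainment of one minimum alone, as the case $q=0$ shows. Theorem 2 gives a first-order sufficient test, which contains both Gowda's theorem and the Frank–Wolfe theorem for cones and does not require retractivity. Theorem 3 shows that on spectrahedral cones this test is exact, even if only quadratic penalties are allowed.

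## 2. Attainment of the minimum

We say that $f$ satisfies the *ray condition* if it is bounded below on every ray $\mathbb R_+x$ with $x\in K$. Equivalently, $Q\geqslant0$ on $K$, and $\langle q,x\rangle\geqslant 0$ whenever $x\in K$ and $Q(x)=0$. (For polyhedra this condition is due to Eaves [5].) Let
$$Z=\{d\in K: Q(d)=0,\ \langle q,d\rangle=0\}.$$
Under the ray condition we have $0\leqslant Q(d+sx)=2s\langle Sd,x\rangle+s^2Q(x)$ for $d\in Z$, $x\in K$ and $s>0$. Hence
$$\langle Sd,x\rangle\geqslant0\qquad(d\in Z,\ x\in K).\tag{2.1}$$

A *flat cone* is a finitely generated convex cone $C\subseteq Z$; we allow $C=\{0\}$. If $L=C-C$ is its span, then $K+L=K-C$. By polarisation,
$$\langle Sz,z'\rangle=0,\qquad f(z+y)=f(y)+2\langle Sz,y\rangle\qquad(z,z'\in L,\ y\in H).\tag{2.2}$$
Let $K[C]$ be the set of weak limits of sequences $\{w_n\}$ for which there exist $z_n\in C$ with
$$z_n+w_n\in K\quad\text{and}\quad\sup_n\langle Sz_n,w_n\rangle<\infty .$$
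In particular, $K[\{0\}]$ is the closure of $K$. For $C=\mathbb R_+d$, the numbers $2\langle Sz_n,w_n\rangle$ are the difference quotients in the second subderivative of the indicator function of $K$ at $d$ (see [14, Chapter 13]). So $K[C]$ may be pictured as the set of directions in which $K$ has finite curvature along $C$.

**Theorem 1.** *Suppose that $f$ satisfies the ray condition. Then the following are equivalent.*

(a) *$K[C]\subseteq K-C$ for every flat cone $C$.*

(b) *For every bounded linear operator $A$ on $H$, the set $E_A=\{(Ax,r):x\in K,\ r\geqslant f(x)\}$ is closed.*

(c) *For every bounded linear operator $A$ on $H$, every $b\in H$, and every continuous non-decreasing unbounded $\omega:\mathbb R_+\to\mathbb R_+$, the functional $f(x)+\omega(\|Ax-b\|)$ attains its minimum on $K$.*

*In particular, (a) implies that $f$ is bounded below on $K$ and attains its minimum there.*

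The proof of the following lemma splits an unbounded sequence into successive orthogonal directions. This is a familiar device; see, for example, [4].

**Lemma.** *Suppose that $f$ satisfies the ray condition. Let $A$ be a bounded linear map from $H$ to a Hilbert space, and suppose that $K[C]\subseteq K-C$ for every flat cone $C\subseteq\operatorname{Ker}A$. If $x_n\in K$, $Ax_n\rightharpoonup b$ and $f(x_n)\leqslant\alpha<\infty$, then there is an $x\in K$ with*
$$Ax=b\quad\text{and}\quad f(x)\leqslant\limsup f(x_n).$$

**Proof of the Lemma:** We say that *stage $k$ is reached* if there are $d_1,\dots,d_k$ generating a flat cone $C_k\subseteq\operatorname{Ker}A$, with span $L_k$, such that along a subsequence
$$x_n=z_n+y_n,\quad z_n=\sum_{i=1}^kt_{i,n}d_i,\quad y_n\perp L_k,\quad \frac{t_{i,n}}{1+\|y_n\|}\to\infty\quad(1\leqslant i\leqslant k).\tag{2.3}$$
Stage $0$ is reached with $y_n=x_n$.

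Suppose that stage $k$ is reached. We may assume that $z_n\in C_k$ for all $n$. By (2.1) and (2.2),
$$f(x_n)=f(y_n)+2\sum_it_{i,n}\langle Sd_i,y_n\rangle,\qquad \langle Sd_i,y_n\rangle=\langle Sd_i,x_n\rangle\geqslant0.\tag{2.4}$$
Also $Ay_n=Ax_n$, and $\langle q,y_n\rangle=\langle q,x_n\rangle\leqslant f(x_n)\leqslant\alpha$.

**Case 1:** $\{y_n\}$ has a bounded subsequence. We may assume that $y_n\rightharpoonup w$, so that $Aw=b$. The sum in (2.4), which equals $\langle Sz_n,y_n\rangle$, is bounded. Hence $w\in K[C_k]$. The terms of this sum are non-negative and $t_{i,n}\to\infty$, so $\langle Sd_i,w\rangle=0$ for each $i$.

By hypothesis, $x=w+z\in K$ for some $z\in C_k$. Then $Ax=b$, and (2.2) and (2.4) give
$$f(x)=f(w)\leqslant\liminf f(y_n)\leqslant\limsup f(x_n).$$
The Lemma holds in this case.

**Case 2:** $\rho_n=\|y_n\|\to\infty$. We may assume that $u_n=y_n/\rho_n\rightharpoonup e$. Then $e\perp L_k$, $Ae=0$ and $\langle q,e\rangle\leqslant0$. Dividing (2.4) by $\rho_n^2$, we obtain
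$$Q(u_n)+2\sum_i\frac{t_{i,n}}{\rho_n}\langle Sd_i,u_n\rangle\leqslant\frac{\alpha}{\rho_n^2}-\frac{\langle q,u_n\rangle}{\rho_n}\to0.$$
Thus $\limsup Q(u_n)\leqslant0$, and the sum on the left is bounded. As $z_n/\rho_n+u_n\in K$, we get $e\in K[C_k]$. As $t_{i,n}/\rho_n\to\infty$, we get $\langle Sd_i,e\rangle=0$ for each $i$.

By hypothesis, there are $c_i\geqslant0$ with $d_{k+1}:=e+\sum_ic_id_i\in K$. Therefore
$$0\leqslant Q(d_{k+1})=Q(e)\leqslant\liminf Q(u_n)\leqslant\limsup Q(u_n)\leqslant0.$$
Since $Q$ is a Legendre form, $u_n\to e$ and $\|e\|=1$. The ray condition gives $\langle q,e\rangle=\langle q,d_{k+1}\rangle\geqslant0$, so $\langle q,e\rangle=0$. Hence $Q$, $\langle q,\cdot\rangle$ and $A$ all vanish on $L_{k+1}=L_k\oplus\mathbb Re$. It follows that $d_1,\dots,d_{k+1}$ generate a flat cone in $\operatorname{Ker}A$.

Put $s_n=\langle y_n,e\rangle$ and $y_n'=y_n-s_ne$. Then $y_n'\perp L_{k+1}$, $s_n/\rho_n\to1$ and $(1+\|y_n'\|)/\rho_n\to0$. Moreover,
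$$x_n=\sum_{i=1}^k(t_{i,n}-c_is_n)d_i+s_nd_{k+1}+y_n'.$$
This is a decomposition of the form (2.3), so stage $k+1$ is reached.

If Case 2 occurred at every stage, the vectors $e$ would form an infinite orthonormal sequence on which $Q$ vanishes. Such a sequence converges weakly to $0$, and hence in norm by the Legendre property. This is impossible, so Case 1 occurs at some stage. ∎

**Proof of Theorem 1:** (a)⇒(c). Apply the Lemma with $A=0$ to a minimising sequence for $f$. It follows that $\inf_Kf$ is finite and attained.

Now let $\{x_n\}$ be a minimising sequence for the functional in (c). Then $\{f(x_n)\}$ and $\{Ax_n\}$ are bounded. We may assume that $f(x_n)\to r$, $Ax_n\rightharpoonup b'$ and $\|Ax_n-b\|\to\delta$. The Lemma gives an $x\in K$ with $f(x)\leqslant r$ and $\|Ax-b\|=\|b'-b\|\leqslant\delta$. This $x$ is a minimiser.

(c)⇒(b). Taking $A=0$ in (c) shows that $f$ is bounded below on $K$. Let $(b,r)\in\operatorname{cl}E_A$. For $\delta>0$ put
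$$m(\delta)=\inf\{f(x):x\in K,\ \|Ax-b\|\leqslant\delta\}.$$
This function is finite, non-increasing and at most $r$. Let $m_0=\lim_{\delta\downarrow0}m(\delta)$, and define
$$\omega(0)=0,\qquad\omega(\delta)=\delta+\int_1^2\bigl(m_0-m(s\delta)\bigr)\,ds\quad(\delta>0).$$
Then $\omega$ is continuous and increasing, and $\omega(\delta)\geqslant\delta+m_0-m(\delta)$.

The infimum of $f(x)+\omega(\|Ax-b\|)$ over $K$ is at most $m_0$. At a point of $K$ with $\|Ax-b\|=\delta>0$, its value is at least $m_0+\delta$. So the minimiser given by (c) satisfies $Ax=b$ and $f(x)\leqslant m_0\leqslant r$. Thus $(b,r)\in E_A$.

(b)⇒(a). Let $C$ be a flat cone with span $L$, and let $w\in K[C]$, with $w_n$ and $z_n$ as in the definition. By (2.2), $f(z_n+w_n)\leqslant\alpha$ for some $\alpha$.

Let $H_0$ be the closed span of the projections of the $w_n$ onto $L^\perp$. It is separable, so it carries an injective compact operator. Let $A$ be this operator on $H_0$, zero on $L$, and the identity on $(L+H_0)^\perp$. Then $\operatorname{Ker}A=L$, and $A(z_n+w_n)=Aw_n\to Aw$ in norm. By (b), $Aw=Ax$ for some $x\in K$. Hence $w\in K+L=K-C$. ∎

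The next test involves only one direction at a time. It concerns vectors that are tangent to $K$ but not feasible, which also govern Pataki's criterion [13] for the closedness of a linear image of a cone.

**Theorem 2.** *Suppose that $f$ satisfies the ray condition, and that*
$$\operatorname{cl}(K+\mathbb Rd)\cap\{Sd\}^\perp\subseteq K+\mathbb Rd\tag{2.5}$$
*for every $d$ in a flat cone $C$. Then $K[C]\subseteq K-C$. Consequently (a), (b) and (c) hold if (2.5) holds for all $d\in Z$, and in particular if $K+\mathbb Rd$ is closed for all $d\in Z$.*

**Proof:** Let $d_1,\dots,d_k$ generate $C$. Take $w\in K[C]$, with $w_n\rightharpoonup w$ and $z_n=\sum_it_{i,n}d_i$, $t_{i,n}\geqslant0$, as in the definition. We may assume that $t_{i,n}\to t_i\in[0,\infty]$ for each $i$. Put
$$I=\{i:t_i=\infty\},\qquad d=\sum_{i\in I}d_i,\qquad w'=w+\sum_{i\notin I}t_id_i.$$
For $i\in I$ we have $-d_i\in K+\mathbb Rd$. Hence $w_n+\sum_{i\notin I}t_{i,n}d_i\in K+\mathbb Rd$. Closed convex sets are weakly closed, so $w'\in\operatorname{cl}(K+\mathbb Rd)$.

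As in (2.4), the bounded sum $\sum_it_{i,n}\langle Sd_i,w_n\rangle$ has non-negative terms. Thus $\langle Sd_i,w\rangle=0$ for $i\in I$, and $\langle Sd,w'\rangle=0$ by (2.2). Now (2.5) gives $w'\in K+\mathbb Rd$, and so $w\in K-C$. ∎

As in [7], we can first pass to the cone $K+M$.

**Corollary 1.** *If $f$ satisfies the ray condition and*
$$\operatorname{cl}(K+M+\mathbb Rd)\cap\{Sd\}^\perp\subseteq K+M+\mathbb Rd\qquad(d\in Z),\tag{2.6}$$
*then $f$ attains its minimum on $K$.*

**Proof:** The functions $Q$ and $\langle q,\cdot\rangle$ are invariant under translation by $M$. So the ray condition holds on $K+M$, and the set $Z$ of that cone is $Z+M$. For that cone, (2.5) becomes (2.6). By Theorem 2, $f$ has a minimiser on $K+M$, and hence on $K$. ∎

Under (i) we have $Z\subseteq M$, and (2.6) says only that $K+M$ is closed. Gowda's theorem is therefore the case of Corollary 1 in which $Z$ has no element outside $M$. For a polyhedral cone in finite dimensions, (2.6) always holds.

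**Example 1.** Hypotheses (i) and (ii), as printed in [7], do not suffice. In $\mathbb R^3$, let
$$K=\{(x,y,z):x,y,z\geqslant0,\ y^2\leqslant2xz\},\qquad T(x,y,z)=(x+2y,\,2x+3y,\,0),$$
and $q=(0,-1,0)$. The form $Q=x^2+4xy+3y^2$ vanishes on $K$ only where $x=y=0$, so (i) holds. The operator $T+q\otimes q$ sends $(x,y,z)$ to $(x+2y)(1,2,0)$. It maps $K$ onto a closed half-line, so (ii) holds. However,
$$f=x^2+4xy+3\left(y-\tfrac16\right)^2-\tfrac1{12}$$
exceeds $-\frac1{12}$ everywhere on $K$, and tends to $-\frac1{12}$ along $(\frac1n,\frac16,n)$.

**Example 2.** Theorem 2 applies where both (i) and retractivity fail. In $\mathbb R^4$, let
$$K=\{(x,y,z,t):x,z,t\geqslant0,\ y^2\leqslant xz,\ |y|^3\leqslant x^2t\},$$
and let $f=2xt+x^2+y^2+z^2+\ell(x,y,z)$ with $\ell$ linear. The ray condition holds, and $Z=\mathbb R_+d$ with $d=(0,0,0,1)$. Since $Sd\neq0$, (i) fails. The set $K+\mathbb Rd=\{x,z\geqslant0,\ y^2\leqslant xz\}$ is closed, so $f$ attains its minimum for every $\ell$.

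For $\ell=-2z$, the points $p_n=(n^{-2},n^{-1},1,n)$ form a minimising sequence with limiting direction $d$. Yet $p_n-sd\notin K$ for every $s>0$.

**Example 3.** Condition (a) is strictly weaker than the first-order test. For $p>1$, let
$$K_p=\{(x,y,z):x,z\geqslant0,\ |y|^p\leqslant xz^{p-1}\},\qquad f=2xz+x^2+y^2-2y.$$
The ray condition holds, $Z=\mathbb R_+d$ with $d=(0,0,1)$, and $Sd=(1,0,0)$. The set $K_p+\mathbb Rd=\{x>0\}\cup\mathbb Rd$ does not depend on $p$, and (2.5) fails.

Suppose that $p<2$, that $w_n=(x_n,y_n,\zeta_n)\to w$, and that $t_nd+w_n\in K_p$ with $t_n\geqslant0$ and $t_nx_n$ bounded. If $\{t_n\}$ has a bounded subsequence, then $w\in K_p-Z$. Otherwise $x_n\to0$ and $|y_n|^p=O(t_n^{p-2})\to0$, so $w\in\mathbb Rd$. Hence (a) holds for $p<2$.

For $p=2$, we have $f>-\frac13$ on $K_p$, and $f\to-\frac13$ along $(\frac1{9n},\frac13,n)$. For $p>2$, we have $f>-1$ on $K_p$, and $f\to-1$ along $(n^{1-p},1,n)$. So (a) holds exactly for those $p$ for which $f$ attains its minimum.

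## 3. Spectrahedral cones

In this section $H$ is finite dimensional and $K=\{x:\Lambda(x)\succeq0\}$, where $\Lambda$ is a linear map into a space of real symmetric matrices. Orthants, Lorentz cones, semidefinite cones, and their products and linear sections are of this form.

**Theorem 3.** *Suppose that $K$ is spectrahedral and that $f$ satisfies the ray condition. Then (a), (b) and (c) are equivalent to each of the following.*

(d) *The inclusion (2.5) holds for every $d\in Z$.*

(e) *For every linear operator $A$ on $H$ and every $b\in H$, the quadratic functional $f(x)+\|Ax-b\|^2$ attains its minimum on $K$.*

The matrix $WD^+W$ below is the usual curvature term of the semidefinite cone [2, Section 5.3]. We use it to construct a quadratic minorant of $f$ that becomes exact at infinity.

**Proof:** Theorem 2 gives (d)⇒(a), and (c)⇒(e) is clear. Assume (e); in particular, $f$ is bounded below on $K$. We prove (d). We may assume that $K$ is not a subspace, since (d) is then trivial.

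Restricting $f$ to the span of $K$, we may assume that $K$ has an interior point $u_0$. The kernel of $\Lambda(u_0)$ lies in the kernel of $\Lambda(x)$ for all $x\in K$, and hence for all $x$. Compressing $\Lambda$ to the range of $\Lambda(u_0)$, we may assume that $\Lambda(u_0)\succ0$.

Suppose that (2.5) fails at $d\in Z$, and put $v=Sd$. There is a $w\in\operatorname{cl}(K+\mathbb Rd)$ with $\langle v,w\rangle=0$ and $w\notin K+\mathbb Rd$. Subtracting a multiple of $d$, we may take $w\perp d$.

Let $D=\Lambda(d)$ and $W=\Lambda(w)$. We have $D\neq0$, since otherwise $K+\mathbb Rd=K$ would be closed. Let $D^+$ be the Moore–Penrose inverse of $D$, and put $P=DD^+$ and $N=I-P$. Then $NWN\succeq0$, because $N\Lambda(x)N\succeq0$ on $K+\mathbb Rd$. Choose $\kappa>1$ such that
$$P\Lambda(y)P\preceq(\kappa-1)D\qquad(\|y-w\|\leqslant1).\tag{3.1}$$

Consider the semidefinite program
$$\sigma=\inf\{\langle v,u\rangle:\Lambda(u)\succeq WD^+W\}.\tag{3.2}$$
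A large multiple of $u_0$ is strictly feasible. Every feasible $u$ lies in $K$, so $\sigma\geqslant0$ by (2.1). For a strictly feasible program with finite value, the dual has an optimal solution with the same value [2, Section 2.5]. Thus there is a $V\succeq0$ with
$$\operatorname{tr}(V\Lambda(x))=\langle v,x\rangle\quad(x\in H),\qquad\operatorname{tr}(VWD^+W)=\sigma.$$
Since $\operatorname{tr}(VD)=\langle v,d\rangle=0$, we have $VD=0$, and hence $VP=PV=0$. Define a quadratic polynomial on $\{d\}^\perp$ by
$$h(y)=f(y)+2G(y)-2\kappa\langle v,y\rangle,\qquad G(y)=\operatorname{tr}\bigl(V\Lambda(y)D^+\Lambda(y)\bigr).$$
Note that $h(w)=f(w)+2\sigma$. Let $\Pi$ be the orthogonal projection onto $\{d\}^\perp$.

**Step 1:** $f(x)\geqslant h(\Pi x)$ whenever $x\in K$ and $\|\Pi x-w\|\leqslant1$.

Write $x=td+y$ with $y=\Pi x$, and put $Y=\Lambda(y)$ and $s=t+\kappa$. From $tD+PYP\succeq0$ and (3.1), we get $s\geqslant1$ and $D^+(tD+Y)D^+\preceq sD^+$. With $U=I-s^{-1}D^+Y$, it follows that
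$$\begin{aligned}0&\leqslant\operatorname{tr}\bigl(VU^{\mathsf T}(tD+Y)U\bigr)\\&=\langle v,y\rangle-\frac2sG(y)+\frac1{s^2}\operatorname{tr}\bigl(VYD^+(tD+Y)D^+Y\bigr)\leqslant\langle v,y\rangle-\frac1sG(y).\end{aligned}$$
Thus $t\langle v,y\rangle\geqslant G(y)-\kappa\langle v,y\rangle$. By (2.2), $f(x)=f(y)+2t\langle v,y\rangle\geqslant h(y)$.

**Step 2:** There are $x_n\in K$ with $\Pi x_n\to w$ and $f(x_n)\to h(w)$.

Let $u$ be feasible for (3.2). For $t>0$, put $x(t)=(t+\kappa)d+w+u/t$. Then
$$\begin{aligned}\Lambda(x(t))&\succeq(t+\kappa)D+W+t^{-1}WD^+W\\&=t^{-1}(tD+W)D^+(tD+W)+(\kappa D-PWP)+NWN\succeq0,\end{aligned}$$
so $x(t)\in K$. As $t\to\infty$, we have $\Pi x(t)\to w$, and by (2.2),
$$f(x(t))=f(w+u/t)+2(t+\kappa)t^{-1}\langle v,u\rangle\to f(w)+2\langle v,u\rangle.$$
Letting $\langle v,u\rangle\to\sigma$ and taking a diagonal sequence proves the claim.

To finish, define $g(y)=\lambda\|y-w\|^2-\langle\nabla h(w),y-w\rangle$ on $\{d\}^\perp$. For large $\lambda$ we have
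$$h(y)+g(y)>h(w)\quad(y\neq w),\qquad \inf_Kf+g(y)>h(w)\quad(\|y-w\|\geqslant1).$$
Since $w\notin K+\mathbb Rd$, no $x\in K$ has $\Pi x=w$. Step 1 and these two inequalities give $f(x)+g(\Pi x)>h(w)$ for all $x\in K$. By Step 2, the infimum of $f(x)+g(\Pi x)$ over $K$ equals $h(w)$, so it is not attained. But $g(\Pi x)$ differs by a constant from $\|Ax-b\|^2$, with $A=\sqrt\lambda\,\Pi$ and a suitable $b$. This contradicts (e). ∎

**Remark.** Let $K$ be a product of half-lines, Lorentz cones and semidefinite cones $K_i$. Then (d) says that, for each $d\in Z$, every component $d_i$ in a non-polyhedral factor is either zero or interior.

Indeed, if this holds, then $K+\mathbb Rd=\prod_i(K_i+\mathbb Rd_i)$ is closed. Suppose instead that some such $d_i$ is a non-zero boundary point. Then there is a $w$, supported in that factor, with $\pm w\in\operatorname{cl}(K+\mathbb Rd)$ and $w\notin K+\mathbb Rd$. For a Lorentz cone, take a vector in the tangent hyperplane that is not parallel to $d_i$. For a semidefinite cone, take $ab^{\mathsf T}+ba^{\mathsf T}$ with non-zero $a\in\operatorname{Ran}d_i$ and $b\in\operatorname{Ker}d_i$. By (2.1), $\langle Sd,w\rangle=0$, so (2.5) fails.

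For linear sections of such products, the vector $Sd$ matters. On the cone of Example 1, with $d=(0,0,1)\in Z$, the set $K+\mathbb Rd$ is not closed. Nevertheless (2.5) holds whenever the second coordinate of $Sd$ is positive.

## 4. Applications to conic programs and complementarity problems

We return to a Hilbert space $H$ and a Legendre form $Q$.

**Corollary 2.** *Let $K_0$ be a closed convex cone in a Hilbert space $H'$, let $B:H\to H'$ be bounded and linear, and let $c\in H'$. Suppose that $f$ is bounded below on the non-empty set $F=\{x:Bx-c\in K_0\}$. If $K_0+\mathbb RBd$ is closed whenever $Bd\in K_0$ and $Q(d)=0$, then $f$ attains its minimum on $F$.*

**Proof:** Let $\mu=\inf_Ff$. In $H\times\mathbb R$, put
$$\widetilde K=\{(x,s):s\geqslant0,\ Bx-sc\in K_0\},\qquad\Phi(x,s)=Q(x)+s\langle q,x\rangle-\mu s^2.$$
Then $\Phi$ is a Legendre form. On $\widetilde K$ it equals $s^2(f(x/s)-\mu)\geqslant0$ when $s>0$. Such points are dense in $\widetilde K$, so $\Phi$ satisfies the ray condition.

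Let $A(x,s)=s$. A zero of $\Phi$ in $\widetilde K\cap\operatorname{Ker}A$ has the form $(d,0)$ with $Bd\in K_0$ and $Q(d)=0$. For such $d$, the set
$$\widetilde K+\mathbb R(d,0)=\{(x,s):s\geqslant0,\ Bx-sc\in K_0+\mathbb RBd\}$$
is closed. By Theorem 2, the Lemma applies to $\Phi$, $\widetilde K$, $A$ and the points $(x_n,1)$, where $\{x_n\}$ is a minimising sequence in $F$. It gives $(x,1)\in\widetilde K$ with $\Phi(x,1)\leqslant0$. Thus $x\in F$ and $f(x)\leqslant\mu$. ∎

**Remark.** Corollary 2 contains several earlier results.

- If $K_0$ is an orthant, it is the Frank–Wolfe theorem for Legendre forms.
- Let $F=F_0+K_1\subseteq\mathbb R^n$, with $F_0$ compact and convex and $K_1$ a polyhedral cone. Taking $K_0=\mathbb R_+(F_0\times\{1\})+K_1\times\{0\}$ gives the convex case of Kummer's theorem [9].
- Write convex quadratic constraints as second-order cone constraints. Condition (A) of Dong and Tam then makes the non-polyhedral components of $Bd$ vanish, and we obtain [3, Theorem 3.1].

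Finally, for a closed convex cone $K$, the problem $GLCP(T,K,q)$ asks for an $x_0\in K$ such that
$$\langle Tx_0+q,x\rangle\geqslant0\quad(x\in K),\qquad\langle Tx_0+q,x_0\rangle=0.$$
It is *feasible* if some $x_0\in K$ satisfies the first requirement.

**Theorem 4.** *Suppose that $T=T^*$, that $f$ satisfies the ray condition, and that (a) holds for $K$ or for $K+M$ (for example, that (2.6) holds). Then $GLCP(T,K,q)$ has a solution.*

**Proof:** Replacing $q$ by $2q$ does not affect the hypotheses. By Theorem 1 and invariance under $M$, the functional $Q(x)+2\langle q,x\rangle$ has a minimiser $x_0$ on $K$. Its directional derivatives give $\langle Tx_0+q,x-x_0\rangle\geqslant0$ for all $x\in K$. The choices $x=0$ and $x=2x_0$ yield $\langle Tx_0+q,x_0\rangle=0$, and the other requirement follows. ∎

**Remark.** Suppose that $T=T^*$ is copositive plus on $K$, that is, $Q\geqslant0$ on $K$ and (i) holds. If $a$ is a feasible point, then $\langle q,d\rangle=\langle Ta+q,d\rangle\geqslant0$ for every $d\in K$ with $Q(d)=0$. So feasibility implies the ray condition, and Theorem 4 contains [7, Theorem 2] with the corrected hypothesis that $K+M$ is closed.

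The correction is needed here as well. In Example 1, the point $(1,0,1)$ is feasible. Testing against $(\frac1n,1,n)\in K$ shows that every feasible point $(x,y,z)$ has $2x+3y\geqslant1$, and hence $x>0$. At such a point $f=x(x+2y)+y(2x+3y-1)>0$, so the problem has no solution.
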